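\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{cond}{Condition}
\theoremstyle{remark}\newtheorem{remark}{Remark}

\def\PP{\mathbb{P}}\def\EE{\mathbb{E}}\def\RR{\mathbb{R}}
\def\wh{\widehat}\def\T{\top}\def\sw{\Sigma_w}\def\eps{\varepsilon}
\def\bI{\mathbf{I}}\def\bX{\mathbf{X}}\def\bY{\mathbf{Y}}\def\bW{\mathbf{W}}
\def\be{\bm e}\def\bD{\bm D}
\def\cE{\mathcal{E}}\def\cN{\mathcal{N}}\def\cR{\mathcal{R}}\def\cQ{\mathcal{Q}}
\def\op{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
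\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Proof of the Guarantees for\\ Regression-Based Multi-Class Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The directions of multi-class Linear Discriminant Analysis (LDA) can be recovered from the regression of the labels on the features. The main theorem of Bing, Li and Wegkamp converts error bounds for an arbitrary regression estimator into error bounds for these directions, and thereby into a bound on the excess misclassification risk.

We give a short, self-contained proof of this theorem. The matrix that links regression to LDA is diagonal up to a term of small trace, so it can be controlled one entry at a time. Scalar Bernstein and Gaussian tail bounds then suffice, with no covering argument and no decomposition of the sample covariance matrix. We also shorten the passage to the excess risk and the applications to $\ell_1$-regularized and reduced-rank regression. The resulting risk bounds are smaller by a logarithmic factor.
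\end{abstract}

\section{Introduction}

Linear Discriminant Analysis (LDA) classifies an observation by comparing affine scores, one for each class. In high dimensions it is convenient to learn these scores by regularized least squares. This paper simplifies the theory that \citet{BLW}, henceforth BLW, developed for such classifiers.

We observe $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)$. The label $Y$ equals the basis vector $\be_\ell\in\RR^L$ with probability $\pi_\ell>0$, for $\ell\in[L]:=\{1,\ldots,L\}$ and $L\ge2$. Throughout, the feature vector obeys
\begin{equation}\label{model}
 X=MY+W,\qquad W\sim\cN_p(0,\sw)\ \text{independent of }Y,
\end{equation}
where $M=(\mu_1,\ldots,\mu_L)$, the matrix $\sw$ is positive definite, and $\EE X=0$. With $D=\diag(\pi_1,\ldots,\pi_L)$, the covariance matrix of $X$ is $\Sigma=\sw+MDM^\T$. The matrices of discriminant directions and of regression coefficients are
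\[
 B^*=\sw^{-1}M\qquad\text{and}\qquad B=\Sigma^{-1}MD.
\]
In terms of the columns $B^*_\ell$ of $B^*$, the Bayes classifier is
\begin{equation}\label{bayes}
 g^*(x)=\argmin_{\ell\in[L]}G_\ell(x),\qquad
 G_\ell(x)=(\mu_\ell-2x)^\T B^*_\ell-2\log\pi_\ell .
\end{equation}
All parameters, including $p$ and $L$, may vary with $n$.

\subsection{Existing approaches}

Regression formulations of LDA include optimal scoring \citep{HBT} and, for two classes, the lasso method of \citet{MZY}. \citet{Gay} bounds the prediction and estimation errors of multi-class optimal scoring with a group-lasso penalty.

BLW prove that $B^*=BH^{-1}$ for an explicit $L\times L$ matrix $H$, and they estimate $B^*$ by plugging in any estimator $\wh B$ of $B$. Their central result, Theorem~5, bounds the error of this plug-in estimator by that of $\wh B$. Their Corollary~4 turns it into an excess risk bound, and their Theorems~6 and~8 verify its hypothesis for the lasso and for reduced-rank regression. We know of no other proof of these results.

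Beyond the identity for $B^*$, the proof of their Theorem~5 rests on nine lemmas (10, 14--19, 21 and~22). It splits the sample covariance matrix $\wh\Sigma$ into within-class, between-class and cross terms, proves a deviation inequality for each, and then bounds the operator norm of $B^\T(\wh\Sigma-\Sigma)B$ over a net of the sphere. The two applications need four more lemmas and further nets.

\subsection{Our contributions}

Theorem~\ref{thm_main} below contains Theorem~5 of BLW, with the same estimator, rate and probability. Its proof is a short deterministic computation on an event defined by scalar tail bounds. Three changes account for the simplification.

\begin{enumerate}
\item[(a)] \emph{A trace bound replaces the net.} When the class separation is bounded, the columns of $B$ have length $O(1/L)$. Hence $H$ differs from $D$ by a positive semi-definite matrix of trace $O(1/L)$, while the eigenvalues of $H$ are of order $1/L$. We can therefore afford to estimate this difference in Frobenius norm, entry by entry. Column and entrywise bounds of this kind are recorded in Lemmas~14 and~19 of BLW. The observation here is that they make the operator norm analysis unnecessary.

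\item[(b)] \emph{One inequality replaces the decomposition of $\wh\Sigma$.} Every linear function of $(X,Y)$ is Gaussian within each class, so the product of two such functions satisfies Bernstein's moment condition (Lemma~\ref{lem_prod}). This handles the class frequencies, the entries of $B^\T\wh\Sigma B$ and the noise term of the lasso at once. The closest precedent is the entrywise covariance bound of \citet[Lemmas~3 and~7]{Gay}, which uses that the mixture is sub-Gaussian.

\item[(c)] \emph{Second moments replace truncation in the risk bound.} Within a class, a log-odds and its estimation error are jointly Gaussian. Regressing one on the other bypasses Proposition~2 and Theorem~3 of BLW and saves a factor $\log n$.
\end{enumerate}

Section~\ref{sec_method} recalls the classifier and Section~\ref{sec_theory} states the results. Appendix~\ref{app_main} contains the proofs and Appendix~\ref{app_tech} the two probabilistic lemmas. The main theorem and the risk bound import only scalar Bernstein and Gaussian tail inequalities. Each application uses one further standard fact about Gaussian matrices, stated where it is needed.

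\subsection{Notation}

The $\ell$th column of a matrix $A$ is $A_\ell$. We write $\|A\|_F$ and $\|A\|_\op$ for the Frobenius and operator norms, $\|A\|_\infty$ for the largest absolute entry, and $\|A\|_{1,2}$ for the sum of the Euclidean norms of the rows. For vectors and matrices alike, $\|A\|_w=\|\sw^{1/2}A\|_F$. The symbols $\EE_k$ and $\Var_k$ refer to the law of $(X,Y)$ given $Y=\be_k$. The extreme class probabilities are $\pi_{\min}$ and $\pi_{\max}$, and
\[
 \Delta=\max_{k\ne\ell}\,(\mu_k-\mu_\ell)^\T\sw^{-1}(\mu_k-\mu_\ell),\qquad
 \eps=\sqrt{\frac{L\log n}{n}} .
\]
The constants hidden in $\lesssim$ and $\asymp$, the small constant $c>0$ and the large constant $C$ depend only on the constants in the hypotheses. We take $n\ge2$, so that the condition $L\log n\le cn$ forces $n$ to be large.

\section{Methodology}\label{sec_method}

Let $K=B^\T\Sigma B$ and $H=D-K$. The two identities below are due to BLW. We derive them directly from the normal equations.

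\begin{lemma}\label{lem_key}
The matrix $H$ is invertible, with
\begin{equation}\label{identity}
 B=B^*H,\qquad H^{-1}=D^{-1}+M^\T\sw^{-1}M.
\end{equation}
Moreover, for all $\ell\in[L]$ and $v\in\RR^p$,
\begin{equation}\label{sizes}
 \|B_\ell^*\|_w^2=\mu_\ell^\T\sw^{-1}\mu_\ell\le\Delta,\qquad
 |\mu_\ell^\T v|\le\sqrt\Delta\,\|v\|_w,\qquad
 K_{\ell\ell}\le\pi_\ell^2\Delta .
\end{equation}
\end{lemma}

\begin{proof}
Since $\Sigma B=MD$, we have $K=DM^\T B$ and $\sw B=MD-MDM^\T B=MH$. Thus $B=B^*H$. Substituting this into $H+DM^\T B=D$ gives $(D^{-1}+M^\T B^*)H=\bI_L$.

Centering gives $\mu_\ell=\sum_k\pi_k(\mu_\ell-\mu_k)$, so the first bound in \eqref{sizes} follows by convexity and the second by Cauchy--Schwarz. For the third, $K_{\ell\ell}=\pi_\ell^2\mu_\ell^\T\Sigma^{-1}\mu_\ell$ and $\Sigma\succeq\sw$.
\end{proof}

\subsection{Estimation of the regression matrix}

Stack the observations as the rows of $\bX\in\RR^{n\times p}$ and $\bY\in\RR^{n\times L}$, so that $\bX=\bY M^\T+\bW$, and put $\wh\Sigma=\bX^\T\bX/n$. The main theorem allows any estimator $\wh B$. In the applications,
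\begin{equation}\label{pls}
 \wh B\in\argmin_{A\in\RR^{p\times L}}\ \frac1n\|\bY-\bX A\|_F^2+\pen(A).
\end{equation}

\subsection{Estimation of the discriminant functions}

Let $\wh\pi_\ell$ and $\wh\mu_\ell$ be the sample frequency and sample mean of class $\ell$, and let $\wh D=\diag(\wh\pi_1,\ldots,\wh\pi_L)$. The estimator of BLW is
\begin{equation}\label{plugin}
 \wh B^*=\wh B\wh H^+,\qquad \wh H=\wh D-\wh K,\qquad \wh K=\wh B^\T\wh\Sigma\wh B,
\end{equation}
where $+$ denotes the Moore--Penrose inverse. Their classifier is
\begin{equation}\label{classifier}
 \wh g(x)=\argmin_{\ell\in[L]}\wh G_\ell(x),\qquad
 \wh G_\ell(x)=(\wh\mu_\ell-2x)^\T\wh B^*_\ell-2\log\wh\pi_\ell .
\end{equation}
Ties and samples with an empty class may be treated arbitrarily.

\section{Theoretical guarantees}\label{sec_theory}

We first reduce the excess risk to the estimation error of $B^*$. We then state the main theorem, which bounds that error, and finally apply it to two penalties.

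\subsection{From the excess risk to the estimation of $B^*$}

For a test pair $(X,Y)$ independent of the data $\bD=(\bX,\bY)$, the excess risk is
\[
 \cR(\wh g)=\PP\{Y\ne\be_{\wh g(X)}\mid\bD\}-\PP\{Y\ne\be_{g^*(X)}\}.
\]
All assumptions in this section are those of BLW.

\begin{ass}\label{ass_pi}
$\pi_{\min}\asymp\pi_{\max}\asymp1/L$.
\end{ass}
\begin{ass}\label{ass_sep}
$\min_{k\ne\ell}(\mu_k-\mu_\ell)^\T\sw^{-1}(\mu_k-\mu_\ell)\gtrsim\Delta$.
\end{ass}

Write $F=\wh B^*-B^*$ and $d_\ell=\wh\mu_\ell-\mu_\ell$, and define
\[
 \cQ_0(\wh B^*)=\Delta\|F\|_w^2+\sum_{\ell=1}^L(d_\ell^\T F_\ell)^2,\qquad
 \cQ(\wh B^*)=\cQ_0(\wh B^*)+\|F\|_w^2\log n .
\]
The loss used by BLW is $\cQ$. The next result is their Corollary~4 with the smaller loss $\cQ_0$.

\begin{prop}\label{prop_risk}
Let Assumptions~\ref{ass_pi} and~\ref{ass_sep} hold and let $\Delta\gtrsim1$. For any estimator $\wh B^*$, not necessarily of the form \eqref{plugin}, the classifier \eqref{classifier} satisfies
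\[
 \EE_{\bD}\,\cR(\wh g)\ \lesssim\ \EE_{\bD}\min\Big\{\Delta L^2\frac{\log n}{n}+\cQ_0(\wh B^*),\ 1\Big\}.
\]
\end{prop}
\begin{proof}See Appendix~\ref{app_risk}.\end{proof}

The proof starts from the pairwise decomposition of the risk used by \citet[Theorem~12]{BW} and by BLW, and differs in how each pair is bounded. For two classes, the quadratic dependence of the excess risk on the estimation error is well known; see, for example, \citet{CZ}.

\subsection{The main theorem: a generic regression estimator}

The only information needed about $\wh B$ is the following.

\begin{cond}\label{cond_B}
For deterministic $\omega_1$ and $\omega_2$, with probability at least $1-n^{-1}$,
\[
 n^{-1/2}\|\bX(\wh B-B)\|_F\le\omega_2,\qquad \|\wh B-B\|_w\le\omega_2,\qquad \|\wh B-B\|_{1,2}\le\omega_1 .
\]
\end{cond}

\begin{theorem}\label{thm_main}
Let Assumption~\ref{ass_pi} hold, with $\Delta\lesssim1$, $\|\sw\|_\infty\lesssim1$ and $L\log n\le cn$. Let $\wh B$ satisfy Condition~\ref{cond_B} with $\omega_2\sqrt L\le c$. Then, with probability at least $1-2n^{-1}$, the matrix $\wh H$ is invertible and the estimator \eqref{plugin} obeys
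\begin{align}
 \cQ(\wh B^*)&\ \lesssim\ L^2\frac{\log^2n}{n}+\omega_2^2L^2\log n+\omega_1^2L^3\frac{\log(n\vee p)}{n},\label{bd_Q}\\
 \cQ_0(\wh B^*)&\ \lesssim\ \rho_n:=L^2\frac{\log n}{n}+\omega_2^2L^2+\omega_1^2L^3\frac{\log(n\vee p)}{n}.\label{bd_Q0}
\end{align}
If also Assumption~\ref{ass_sep} holds and $\Delta\asymp1$, then $\EE_{\bD}\,\cR(\wh g)\lesssim\min\{\rho_n,1\}$.
\end{theorem}
\begin{proof}See Appendix~\ref{app_thm}.\end{proof}

Invertibility and \eqref{bd_Q} are the conclusions of Theorem~5 of BLW. That theorem also assumes Assumption~\ref{ass_sep} and lower bounds on $\Delta$ and on the eigenvalues of $\sw$, none of which is needed for \eqref{bd_Q}.

\begin{remark}
Appendix~A.4 of BLW bounds $\|B^{*\T}d_\ell\|_2^2$ by a multiple of $L\log(n)/n$, using an estimate for a single coordinate of this vector. Given the labels, its mean is $\|B^*\|_w^2/(n\wh\pi_\ell)$, which is of order $L^2/n$ under their assumptions. The missing factor $L$ is harmless when $L^2\lesssim n$, and so does not affect their risk bounds. Our proof covers the whole range $L\log n\le cn$, because identity \eqref{eq_T} confines the leading error from the class frequencies to a diagonal matrix.
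\end{remark}

\subsection{Application to entry-wise $\ell_1$-regularization}

\begin{ass}\label{ass_sw}
$\lambda_{\min}(\sw)\gtrsim1$ and $\|\sw\|_\infty\lesssim1$.
\end{ass}

The following statement contains Theorem~6 of BLW.

\begin{theorem}\label{thm_lasso}
Let Assumptions~\ref{ass_pi} and~\ref{ass_sw} hold. Suppose that each column of $B$ has at most $s$ nonzero entries, where $s\ge1$ and $(s\vee L)\log(n\vee p)\le cn$. In \eqref{pls}, take $\pen(A)=\lambda\sum_\ell\|A_\ell\|_1$ with
\begin{equation}\label{lbd_lasso}
 \lambda\ge C\sqrt{\|\sw\|_\infty+\|M\|_\infty^2}\,\sqrt{\frac{\log(n\vee p)}{nL}} .
\end{equation}
Then Condition~\ref{cond_B} holds with $\omega_2\asymp\lambda\sqrt{sL}$ and $\omega_1\asymp\lambda sL$.
\end{theorem}
\begin{proof}See Appendix~\ref{app_lasso}.\end{proof}

\begin{cor}\label{cor_lasso}
Suppose in addition that Assumption~\ref{ass_sep} holds, $\Delta\asymp1$, $\|M\|_\infty\lesssim1$, and $\lambda$ has the order of the bound in \eqref{lbd_lasso}. Then
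\[
 \EE_{\bD}\,\cR(\wh g)\lesssim\min\Big\{\frac{sL^2\log(n\vee p)}{n},\ 1\Big\}.
\]
\end{cor}
\begin{proof}
Let $\tau=sL^2\log(n\vee p)/n$. We may assume that $\tau$ is below a small constant. Then $\omega_2^2L\lesssim\tau$, so Theorem~\ref{thm_main} applies, and $\rho_n\lesssim\tau+\tau^2$.
\end{proof}

\subsection{Application to reduced-rank regression}

\begin{theorem}\label{thm_rr}
Let Assumptions~\ref{ass_pi} and~\ref{ass_sw} hold, let $r=\rank(B)$, and suppose that $(p+L)\log n\le cn$. In \eqref{pls}, take $\pen(A)=\lambda\rank(A)$ with
\[
 \lambda\ge C\zeta,\qquad \zeta=\frac{(p+L)\log n}{nL}.
\]
Then Condition~\ref{cond_B} holds with $\omega_2\asymp\sqrt{\lambda r}$ and $\omega_1\asymp\sqrt{\lambda rp}$.
\end{theorem}
\begin{proof}See Appendix~\ref{app_rr}.\end{proof}

Theorem~8 of BLW is stated for $\lambda\ge C\{\|\sw\|_\op(1+\Delta)\zeta\}^{1/2}$. Since $\zeta\le1$ and $\|\sw\|_\op\gtrsim1$, that range is covered.

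\begin{cor}\label{cor_rr}
Suppose in addition that Assumption~\ref{ass_sep} holds, $\Delta\asymp1$ and $\lambda\asymp\zeta$. Then
\[
 \EE_{\bD}\,\cR(\wh g)\lesssim\min\Big\{\frac{(p+L)rL\log n}{n},\ 1\Big\}.
\]
\end{cor}
\begin{proof}
Repeat the preceding proof with $\tau=(p+L)rL\log(n)/n$, using $r\ge1$ and $p\le n$.
\end{proof}

Corollaries~7 and~9 of BLW give the same two rates with the logarithm squared.

\appendix

\section{Main proofs}\label{app_main}

Let $\cE$ be the event that, for all $k,\ell\in[L]$,
\begin{align}
 |\wh\pi_\ell/\pi_\ell-1|&\lesssim\eps, &
 \|B^\T\wh\Sigma B-K\|_\infty&\lesssim(1+\Delta)^{3/2}\,\eps/L^2,\label{ev_1}\\
 |d_\ell^\T B_k^*|&\lesssim\sqrt\Delta\,\eps, &
 \|d_\ell\|_\infty^2&\lesssim\|\sw\|_\infty\,L\log(n\vee p)/n.\label{ev_2}
\end{align}
Lemma~\ref{lem_event} shows that $\PP(\cE)\ge1-n^{-2}$ under Assumption~\ref{ass_pi} and $L\log n\le cn$.

\subsection{Proof of Proposition~\ref{prop_risk}}\label{app_risk}

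If $L\log n>cn$, the asserted bound is of order one and there is nothing to prove. Otherwise the complement of $\cE$ contributes at most $n^{-2}$, so it suffices to show that $\cR(\wh g)\lesssim\Delta L\eps^2+\cQ_0(\wh B^*)$ for fixed data in $\cE$. The error of the $\ell$th score is
\[
 \delta_\ell:=\wh G_\ell(X)-G_\ell(X)
 =d_\ell^\T B_\ell^*+2\log(\pi_\ell/\wh\pi_\ell)+(\mu_\ell-2X)^\T F_\ell+d_\ell^\T F_\ell .
\]
By \eqref{sizes}, \eqref{ev_1}, \eqref{ev_2} and $\Delta\gtrsim1$, for every class $k$,
\begin{equation}\label{def_q}
 \EE_k\delta_\ell^2+\Delta\Var_k\delta_\ell\ \lesssim\
 q_\ell:=\Delta\eps^2+\Delta\|F_\ell\|_w^2+(d_\ell^\T F_\ell)^2 .
\end{equation}

Let $f_k$ be the density of class $k$. For $k\ne\ell$, put
\[
 U=\frac{G_\ell(X)-G_k(X)}2=\log\frac{\pi_kf_k(X)}{\pi_\ell f_\ell(X)},\qquad
 V=\frac{\delta_k-\delta_\ell}2 .
\]
If $g^*(X)=k$ and $\wh g(X)=\ell$, then $0\le U\le V$. Therefore
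\[
 \cR(\wh g)=\sum_{k\ne\ell}\int_{g^*=k,\ \wh g=\ell}(\pi_kf_k-\pi_\ell f_\ell)
 \le\sum_{k\ne\ell}\pi_kJ_{k\ell},\qquad
 J_{k\ell}=\EE_k\big[(1-e^{-U})\mathbf 1\{0\le U\le V\}\big].
\]
In class $k$, the pair $(U,V)$ is Gaussian. The variance of $U$ is $\sigma^2=(\mu_k-\mu_\ell)^\T\sw^{-1}(\mu_k-\mu_\ell)\asymp\Delta$ and its mean is $\sigma^2/2+\log(\pi_k/\pi_\ell)$, so $\EE_kU^2\lesssim\Delta\sigma^2$. Write $V=\theta U+Z$ with $Z$ independent of $U$, and note that $\theta^2\sigma^2\le\Var_kV$.

If $\theta>1/2$, then $J_{k\ell}\le1\le4\Var_k(V)/\sigma^2$. If $\theta\le1/2$, then $0\le U\le V$ implies $0\le U\le2Z$. Since $1-e^{-U}\le U$ and the density of $U$ is at most $1/(2\sigma)$, conditioning on $Z$ gives
\[
 J_{k\ell}\le\frac{\EE_kZ^2}{\sigma}\lesssim\EE_kV^2+\theta^2\EE_kU^2\lesssim\EE_kV^2+\Delta\Var_kV .
\]
In both cases $J_{k\ell}\lesssim q_k+q_\ell$ by \eqref{def_q}. As $\pi_k\lesssim1/L$, we obtain $\cR(\wh g)\lesssim\sum_\ell q_\ell=\Delta L\eps^2+\cQ_0(\wh B^*)$.\qed

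\subsection{Proof of Theorem~\ref{thm_main}}\label{app_thm}

We argue deterministically on the intersection of $\cE$ and the event in Condition~\ref{cond_B}, which has probability at least $1-2n^{-1}$. Put $E=\wh B-B$ and $\gamma=\eps+\omega_2\sqrt L$. By the choice of $c$, we can make $\gamma$ smaller than any given constant.

\medskip\noindent\emph{Step 1: invertibility.}
Since $K$ and $M^\T\sw^{-1}M$ are positive semi-definite, Lemma~\ref{lem_key} gives
\[
 \|K\|_F\le\tr K\lesssim1/L,\qquad \|H^{-1}\|_\op\le\pi_{\min}^{-1}+L\Delta\lesssim L.
\]
By \eqref{ev_1}, we have $\|B^\T\wh\Sigma B-K\|_F\lesssim\eps/L$ and $n^{-1}\|\bX B\|_F^2=\tr(B^\T\wh\Sigma B)\lesssim1/L$. Expanding $\wh K=(B+E)^\T\wh\Sigma(B+E)$, we get
\begin{equation}\label{bd_K}
 \|\wh K-K\|_F\lesssim\frac\eps L+\frac{\omega_2}{\sqrt L}+\omega_2^2\lesssim\frac\gamma L .
\end{equation}
Also $\|\wh D-D\|_\op\lesssim\eps/L$. Hence $\|H^{-1}\|_\op\|\wh H-H\|_\op\lesssim\gamma$, so $\wh H$ is invertible and $\|\wh H^{-1}\|_\op\lesssim L$.

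\medskip\noindent\emph{Step 2: the error identity.}
Since $\wh B=E+B^*H$,
\[
 F=A+B^*T,\qquad\text{where } A=E\wh H^{-1}\text{ and } T=H\wh H^{-1}-\bI_L .
\]
Step~1, Condition~\ref{cond_B} and Minkowski's inequality give
\begin{equation}\label{bd_A}
 \|A\|_w^2\lesssim L^2\omega_2^2,\qquad
 \sum_\ell\|A_\ell\|_1^2\le\|A\|_{1,2}^2\lesssim L^2\omega_1^2 .
\end{equation}
Let $R=D\wh D^{-1}$. Then $H-R\wh H=R\wh K-K$, so
\begin{equation}\label{eq_T}
 T=(R-\bI_L)+\big[R(\wh K-K)+(R-\bI_L)K\big]\wh H^{-1}.
\end{equation}
The first term is diagonal with entries $O(\eps)$. The second has Frobenius norm $O(\gamma)$ by Step~1. Applying $\|u\|_1^2\le L\|u\|_2^2$ to the columns of the second term, we find
\begin{equation}\label{bd_T}
 \sum_\ell\|T_\ell\|_1^2\lesssim L\gamma^2\lesssim L^2\Big(\frac{\log n}{n}+\omega_2^2\Big).
\end{equation}

\medskip\noindent\emph{Step 3: summing over the columns.}
We have $\|B_k^*\|_w\lesssim1$ and $|d_\ell^\T B_k^*|\lesssim1$ for all $k$ and $\ell$. Therefore
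\[
 \|F_\ell\|_w\lesssim\|A_\ell\|_w+\|T_\ell\|_1,\qquad
 |d_\ell^\T F_\ell|\lesssim\|d_\ell\|_\infty\|A_\ell\|_1+\|T_\ell\|_1 .
\]
Square, sum over $\ell$, and insert \eqref{ev_2}, \eqref{bd_A} and \eqref{bd_T}:
\[
 \|F\|_w^2\lesssim L^2\Big(\frac{\log n}{n}+\omega_2^2\Big),\qquad
 \sum_\ell(d_\ell^\T F_\ell)^2\lesssim\rho_n .
\]
These two bounds give \eqref{bd_Q} and \eqref{bd_Q0}. The risk bound follows from Proposition~\ref{prop_risk}, because the exceptional probability satisfies $2/n\lesssim\rho_n$.\qed

\subsection{Proof of Theorem~\ref{thm_lasso}: the lasso}\label{app_lasso}

Both applications involve the residual $\xi=Y-B^\T X$ and its sample matrix $\Xi=\bY-\bX B$. From $\EE[XY^\T]=MD=\Sigma B$ we get
\begin{equation}\label{resid}
 \EE[X\xi^\T]=0,\qquad \EE[\xi\xi^\T]=H\preceq D .
\end{equation}

Apply Lemma~\ref{lem_prod} with $t=5\log(n\vee p)$, taking for $U$ a coordinate of $X$ and for $V$ a coordinate of $\xi$. Here $\alpha^2\le\|\sw\|_\infty+\|M\|_\infty^2$ and $\beta^2\le\pi_{\max}$. A union bound over the $pL$ pairs gives $\|\bX^\T\Xi/n\|_\infty\le\lambda/4$ with probability at least $1-2n^{-3}$.

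To bound the design from below, we project out the labels, as in the classical derivation of the Wishart law of the within-class scatter matrix. Let $m=n-L$, and choose $N\in\RR^{n\times m}$, depending only on $\bY$, with $N^\T N=\bI_m$ and $N^\T\bY=0$. Then $N^\T\bX=N^\T\bW$ has $m$ independent $\cN_p(0,\sw)$ rows. Theorem~1 of \citet{RWY} states that such a matrix satisfies
\begin{equation}\label{re}
 \|N^\T\bX v\|_2\ge\tfrac14\sqrt m\,\|v\|_w-9\sqrt{\|\sw\|_\infty\log p}\ \|v\|_1\qquad\text{for all }v\in\RR^p,
\end{equation}
with probability at least $1-c_1e^{-c_2m}$, for universal $c_1,c_2>0$. Since $m\ge n/2$ and $n$ is large, both events hold together with probability at least $1-n^{-1}$.

The rest is the usual lasso argument \citep[Chapter~6]{BG}. Let $v=\wh B_\ell-B_\ell$ and let $S$ be the support of $B_\ell$. The criterion separates over the columns, so optimality gives
\[
 \frac1n\|\bX v\|_2^2\le\frac\lambda2\|v\|_1+\lambda\big(\|B_\ell\|_1-\|\wh B_\ell\|_1\big)
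 \le\frac{3\lambda}2\|v_S\|_1-\frac\lambda2\|v_{S^c}\|_1 .
\]
Thus $\|v\|_1\le4\|v_S\|_1\lesssim\sqrt s\,\|v\|_w$. Combining this with $\|\bX v\|_2\ge\|N^\T\bX v\|_2$, \eqref{re} and $s\log p\le cn$, we obtain
\[
 \|v\|_w^2\lesssim\frac1n\|\bX v\|_2^2\lesssim\lambda\sqrt s\,\|v\|_w .
\]
Hence $\|v\|_w^2$ and $n^{-1}\|\bX v\|_2^2$ are $O(\lambda^2s)$, and $\|v\|_1\lesssim\lambda s$. Sum over $\ell$ and use $\|\wh B-B\|_{1,2}\le\sum_\ell\|\wh B_\ell-B_\ell\|_1$.\qed

\subsection{Proof of Theorem~\ref{thm_rr}: reduced-rank regression}\label{app_rr}

We use Theorem~II.13 of \citet{DS}: for $a\ge b$ and $t>0$, all singular values of an $a\times b$ matrix with independent standard Gaussian entries lie within $\sqrt b+t$ of $\sqrt a$, with probability at least $1-2e^{-t^2/2}$.

The vector $Z=(\sw^{-1/2}W,\ D^{-1/2}Y)\in\RR^{p+L}$ satisfies $\EE[ZZ^\T]=\bI$. Put $\Gamma=\bW\sw^{-1/2}$ and $P=\bY(n\wh D)^{-1/2}$, which is defined when no class is empty. The sample second moment matrix $\wh S$ of $Z$ has diagonal blocks $\Gamma^\T\Gamma/n$ and $\wh DD^{-1}$, and off-diagonal block $n^{-1/2}\Gamma^\T P(\wh DD^{-1})^{1/2}$. Since $P^\T P=\bI_L$, each of $\Gamma$ and $\Gamma^\T P$ has independent standard Gaussian entries given $\bY$. The quoted bound with $t=2\sqrt{\log n}$, together with \eqref{ev_1}, shows that
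\[
 \eta:=\|\wh S-\bI\|_\op\lesssim\sqrt{(p+L)\log(n)/n}
\]
with probability at least $1-5n^{-2}\ge1-n^{-1}$. On this event, $\eta\le1/2$ and $4\eta^2\pi_{\max}\le\lambda$.

Write $\Sigma^{-1/2}X=\Phi Z$ and $\xi=\Psi Z$ with deterministic matrices $\Phi$ and $\Psi$. Then $\Phi\Phi^\T=\bI_p$, and \eqref{resid} gives $\Phi\Psi^\T=0$ and $\Psi\Psi^\T\preceq D$. Consequently
\[
 \|\Sigma^{-1/2}\wh\Sigma\Sigma^{-1/2}-\bI_p\|_\op\le\eta,\qquad
 \|\Sigma^{-1/2}\bX^\T\Xi/n\|_\op\le\eta\sqrt{\pi_{\max}} .
\]
We finish as in \citet{BSW}. Let $E=\wh B-B$, $\wh r=\rank(\wh B)$ and $x=\|\Sigma^{1/2}E\|_F$. By optimality and $\rank(E)\le r+\wh r$,
\[
 \frac{x^2}2\le\frac1n\|\bX E\|_F^2\le2\eta x\sqrt{\pi_{\max}(r+\wh r)}+\lambda(r-\wh r)\le\frac{x^2}4+2\lambda r .
\]
So $x^2\le8\lambda r$ and $n^{-1}\|\bX E\|_F^2\le4\lambda r$. Finally, $\|E\|_w\le x$ and $\|E\|_{1,2}\le\sqrt p\,\|E\|_F\lesssim\sqrt p\,x$.\qed

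\section{Technical lemmas}\label{app_tech}

We use Bernstein's inequality in the following form \citep[Theorem~2.10]{BLM}. If $\EE|Z|^m\le\frac12m!\,\nu b^{m-2}$ for all integers $m\ge2$, then the average of $n$ independent copies of $Z$ is within $\sqrt{2\nu t/n}+bt/n$ of $\EE Z$, with probability at least $1-2e^{-t}$.

\begin{lemma}\label{lem_prod}
Let $U$ and $V$ be fixed real linear functions of $(X,Y)$, with sample values $U_i$ and $V_i$. Put $\alpha^2=\max_k\EE_kU^2$ and $\beta^2=\EE V^2$. For $0<t\le n\pi_{\min}$, with probability at least $1-2e^{-t}$,
\[
 \Big|\frac1n\sum_{i=1}^nU_iV_i-\EE[UV]\Big|\le12\,\alpha\beta\sqrt{t/n}.
\]
\end{lemma}

\begin{proof}
A Gaussian variable $N$ of any mean satisfies $\EE N^{2m}\le m!\,(4\EE N^2)^m$, by Minkowski's inequality and $(2m-1)!!\le2^mm!$. Both $U$ and $V$ are Gaussian, possibly constant, within each class. With $\beta_k^2=\EE_kV^2\le\beta^2/\pi_{\min}$, Cauchy--Schwarz gives, for $m\ge2$,
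\[
 \EE|UV|^m\le m!\,(4\alpha)^m\sum_k\pi_k\beta_k^m
 \le m!\,(4\alpha\beta)^2\Big(\frac{4\alpha\beta}{\sqrt{\pi_{\min}}}\Big)^{m-2}.
\]
Apply Bernstein's inequality with $\nu=32\alpha^2\beta^2$ and $b=4\alpha\beta/\sqrt{\pi_{\min}}$.
\end{proof}

\begin{lemma}\label{lem_event}
Under Assumption~\ref{ass_pi} and $L\log n\le cn$, the bounds \eqref{ev_1} and \eqref{ev_2} hold with probability at least $1-n^{-2}$.
\end{lemma}

\begin{proof}
Use Lemma~\ref{lem_prod} with $t=5\log n$. The choice $U=\sum_k\be_k^\T Y=1$ and $V=\be_\ell^\T Y$ has $\alpha=1$ and $\beta^2=\pi_\ell$, and gives the first bound in \eqref{ev_1}. The choice $U=B_k^\T X$ and $V=B_\ell^\T X$ gives the second: by \eqref{sizes},
\[
 \alpha^2\le(1+\Delta)\|B_k\|_w^2\le(1+\Delta)K_{kk}\lesssim(1+\Delta)\Delta/L^2,\qquad
 \beta^2=K_{\ell\ell}\lesssim\Delta/L^2 .
\]
Now condition on labels that satisfy the first bound. Then $d_\ell\sim\cN_p(0,\sw/(n\wh\pi_\ell))$ with $\wh\pi_\ell\asymp1/L$. The Gaussian tail bound gives \eqref{ev_2}, when applied to each $d_\ell^\T B_k^*$ at $\sqrt{10\log n}$ standard deviations and to each coordinate of $d_\ell$ at $\sqrt{10\log(n\vee p)}$ standard deviations. The total failure probability is at most $2(L+2L^2)n^{-5}+2pL(n\vee p)^{-5}\le8n^{-3}\le n^{-2}$.
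\end{proof}

\end{document}
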